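# A Short Proof of Cycling for a Generalized Urn Scheme and a Learning Algorithm for 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posch (1994) proved that in a nondegenerate 2×2 game without a strict Nash equilibrium, learning by a normalized urn scheme cycles with positive probability, and otherwise almost surely approaches the mixed equilibrium or the boundary. We prove this theorem without comparing the process to the solutions of a differential equation. A single martingale estimate is applied twice, to an invariant of motion and to the polar angle around the equilibrium. The first has zero drift, and the drift of the second is a sum of squares. One further argument recovers Posch's theorem for general urn schemes and gives the exact speed of rotation. *Journal of Economic Literature Classification Number: C73*

## 1 Introduction

A Nash equilibrium is often justified as the outcome of learning. This justification is delicate when the equilibrium is mixed, because each player's adjustment may reverse the incentives of the other.

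Posch (1994, 1997) made this precise for a learning rule of Arthur (1993), in which a player reinforces the action just used in proportion to its payoff. His main result is Theorem 6 of the 1994 paper, to which all our comparisons refer. It says that, in the absence of a strict equilibrium, the strategy profile has a positive probability of circling the mixed equilibrium forever.

Most of the work in his proof goes into showing that the process really turns. This takes four lemmas: a discrete Gronwall inequality, a comparison with the mean differential equation over bounded times, a uniform statement about short arcs of a periodic orbit, and an inductive change of time that extends the comparison to all times.

None of these steps is needed. The polar angle can be treated like a Ljapunov function: up to a convergent series, it is the sum of its drifts. For a 2×2 game the drift has constant sign, so the process turns forever because the harmonic series diverges.

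Section 2 discusses earlier work and section 3 defines the algorithm. Section 4 states the martingale estimate, and section 5 applies it to urn schemes. In section 6 we deduce the main theorem. The proofs for sections 3–5 are in the appendix.

## 2 Urn Models and Earlier Proofs

There are two common ways to analyze an urn scheme. One compares its paths with the solutions of a differential equation. Benaïm and Hirsch (1996) developed this into the theory of asymptotic pseudotrajectories (see also Benaïm, 1999). Quoting that theory shortens Posch's argument, but the comparison estimate is then contained in the quoted result.

The other way splits a function of the process into a drift and a martingale (Nevelson and Hasminskii, 1973; Pemantle, 2007). Posch treats the invariant of motion in this way. Our Proposition 1 restates his Propositions 1 and 2, and our Lemma 1 uses the steering idea of his Lemma 6. Both are proved here in full. Laslier and Laslier (2013) use a bound on the tail of a martingale, similar to ours, to prove nonconvergence of an urn driven by a tournament.

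A monotone polar angle is a familiar device for planar differential equations. Our contribution is to apply it directly to the random sequence, which we have not seen done for this theorem. For general urn schemes we also average along the path by means of test functions. That idea is related to the work of Benaïm and Schreiber (2000) and of Bianchi and Rios-Zertuche (2021) on occupation measures. We use none of their results.

## 3 The Learning Algorithm

Players A and B each have two actions, I and II. If A uses action $j$ and B uses action $k$, they receive $a_{jk}>0$ and $b_{kj}>0$, respectively. Put

$$\alpha_1=a_{12}-a_{22},\quad \alpha_2=a_{21}-a_{11},\quad \beta_1=b_{12}-b_{22},\quad \beta_2=b_{21}-b_{11}.$$

The game is *nondegenerate* if these four numbers are nonzero. Posch's theorem makes this assumption, and so does ours.

The state in round $n$ is a point $z_n=(x_n,y_n)$ of $Q=[0,1]^2$, and $z_1\in\operatorname{int}Q$ is given. Let $\mathbf F_n$ be the history before round $n$. Given $\mathbf F_n$, the players choose action I independently, with probabilities $x_n$ and $y_n$.

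The urn of each player has total mass $n$. The payoff is added to the mass of the action used, and the total is then rescaled to $n+1$. If $P_n$ is the payoff of A and $\xi_n$ is the indicator that A used I, this means

$$x_{n+1}=\frac{nx_n+P_n\xi_n}{n+P_n}=x_n+\frac{P_n(\xi_n-x_n)}{n+P_n}.\tag{1}$$

The rule for $y_n$ is analogous. In particular $z_n\in\operatorname{int}Q$ for all $n$.

Write $\Delta_n=z_{n+1}-z_n$. Since $1/(n+P_n)=1/n+O(n^{-2})$, there is a constant $K$ such that

$$|\Delta_n|\le \frac Kn,\qquad \Big|E(\Delta_n\mid\mathbf F_n)-\frac{f(z_n)}n\Big|\le\frac K{n^2},\tag{2}$$

where

$$f(x,y)=\Big(x(1-x)\big(\alpha_1-(\alpha_1+\alpha_2)y\big),\; y(1-y)\big(\beta_1-(\beta_1+\beta_2)x\big)\Big).\tag{3}$$

**Lemma 1** *The learning process has the following property:*

$$\text{for every nonempty open }U\subset\operatorname{int}Q,\quad P(z_N\in U)>0\ \text{ for infinitely many }N.\tag{4}$$

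## 4 A Convergence Result

By an *urn scheme* we mean any adapted process $(z_n)$ in $\operatorname{int}Q$ that satisfies (2) and (4) for some continuous $f:Q\to\mathbf R^2$. The next lemma allows us to replace the steps $\Delta_n$ by $f(z_n)/n$ in sums along the path.

**Lemma 2** *Let $g:\operatorname{int}Q\to\mathbf R^2$ be bounded and measurable. Then the series*

$$S_N=\sum_{n\ge N}\Big\langle g(z_n),\,\Delta_n-\frac{f(z_n)}n\Big\rangle$$

*converges a.s., and $E(|S_N|\mid\mathbf F_N)\le C/\sqrt N$ for a constant $C$ independent of $N$.*

## 5 Cycling

Suppose that an urn scheme has an *invariant of motion with peak* $\theta\in\operatorname{int}Q$. This is a continuous function $H$ on $Q$ such that

a. $H$ is $C^2$ in $\operatorname{int}Q$, with bounded second (and hence first) derivatives;

b. $\langle\nabla H,f\rangle=0$ in $\operatorname{int}Q$;

c. $H=0$ on $\partial Q$, and $0<H<H(\theta)$ on $\operatorname{int}Q\setminus\{\theta\}$.

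We first apply Lemma 2 to the gradient of $H$.

**Proposition 1** *The limit $\bar H=\lim H(z_n)$ exists a.s. Every nonempty open subinterval of $(0,H(\theta))$ contains $\bar H$ with positive probability.*

All limit points of the path lie in the compact set $\gamma=\{z\in Q:H(z)=\bar H\}$. By (c), there are three possibilities:

- If $\bar H=0$, then $\operatorname{dist}(z_n,\partial Q)\to0$.
- If $\bar H=H(\theta)$, then $z_n\to\theta$.
- On the event $R=\{0<\bar H<H(\theta)\}$, the path is eventually bounded away from both $\theta$ and $\partial Q$.

Proposition 1 gives $P(R)>0$. It remains to show that the path turns on $R$.

Put $w_n=z_n-\theta$ and $(u,v)^\perp=(-v,u)$. When $\langle w_n,w_{n+1}\rangle>0$, the angle from $w_n$ to $w_{n+1}$ is

$$\Delta\phi_n=\arctan\frac{\langle w_n^\perp,w_{n+1}\rangle}{\langle w_n,w_{n+1}\rangle}.$$

As in Posch (1994), the path *cycles* if these angles are defined from some time $N_0$ on, tend to zero, and have sums $\phi_n=\sum_{k=N_0}^n\Delta\phi_k$ with $|\phi_n|\to\infty$.

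Next we apply Lemma 2 to the gradient of the polar angle. The corresponding drift is

$$\omega(z)=\frac{\langle (z-\theta)^\perp,f(z)\rangle}{|z-\theta|^2},\qquad z\neq\theta.$$

**Proposition 2** *Almost surely on $R$, the angles $\Delta\phi_n$ are defined from some time $N_0$ on and tend to zero, and*

$$\phi_n-\sum_{k=N_0}^n\frac{\omega(z_k)}k\quad\text{converges to a finite limit.}\tag{5}$$

These two propositions are all that we need for games. For a general urn scheme $\omega$ may change sign, and then the following theorem applies.

**Theorem 1** *Suppose in addition that, in $\operatorname{int}Q$, the point $\theta$ is the only zero of $f$ and the only critical point of $H$. Then, almost surely on $R$, the set $\gamma$ is a periodic orbit of $\dot z=f(z)$, and its period $T$ satisfies*

$$\lim_{n\to\infty}\frac{|\phi_n|}{\log n}=\frac{2\pi}T.$$

*In particular, the process cycles a.s. on $R$.*

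Together with the three possibilities above, this contains Posch's general result (his Theorem 4). He assumes $H\ge0$ in place of interior positivity, but an interior zero of $H$ would be a second critical point. His Lipschitz condition on $f$ is not needed.

## 6 The Dynamics without a Strict Equilibrium

Consider a nondegenerate game without a strict Nash equilibrium. Since none of the profiles (I,II), (I,I), (II,I), (II,II) is a strict equilibrium, we have, in this order,

$$\alpha_1>0\ \Rightarrow\ \beta_2<0\ \Rightarrow\ \alpha_2>0\ \Rightarrow\ \beta_1<0\ \Rightarrow\ \alpha_1>0.$$

So these four inequalities either all hold or are all reversed. Exchanging the players if necessary, we assume that they all hold. Put

$$a=\alpha_1+\alpha_2,\qquad b=-(\beta_1+\beta_2),\qquad \theta=(p,q)=\Big(-\frac{\beta_1}b,\frac{\alpha_1}a\Big).$$

Then $a,b>0$, the point $\theta\in\operatorname{int}Q$ is the mixed equilibrium, and (3) becomes

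$$f(x,y)=\big(-a\,x(1-x)(y-q),\ \ b\,y(1-y)(x-p)\big).\tag{6}$$

We use a power of the classical invariant of this field (Hofbauer and Sigmund, 1988):

$$H(x,y)=\big[x^{-\beta_1}(1-x)^{-\beta_2}\,y^{\alpha_1}(1-y)^{\alpha_2}\big]^\lambda.$$

Choose $\lambda$ so large that all four resulting exponents are at least 2. Then (a) holds. Moreover,

$$\nabla H=\lambda H\cdot\Big(\frac{b(p-x)}{x(1-x)},\ \frac{a(q-y)}{y(1-y)}\Big).$$

This vector is orthogonal to (6), which gives (b). The signs of its components show that $\theta$ is the unique maximizer of $H$. Since $H$ is positive in $\operatorname{int}Q$ and zero on $\partial Q$, (c) holds as well.

Finally, (6) gives

$$\omega(x,y)=\frac{a\,x(1-x)(y-q)^2+b\,y(1-y)(x-p)^2}{(x-p)^2+(y-q)^2}\ \ge\ \min\{a\,x(1-x),\ b\,y(1-y)\}.\tag{7}$$

The main theorem follows.

**Theorem 2** (Posch, 1994, Theorem 6) *In a nondegenerate game without a strict Nash equilibrium, the learning process cycles with positive probability. Almost every path that does not cycle converges to $\theta$ or to the boundary of $Q$.*

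**Proof:** By Proposition 1 we have $P(R)>0$, and almost every path outside $R$ converges to $\theta$ or to $\partial Q$. A path in $R$ is eventually bounded away from $\theta$ and $\partial Q$. By (7), it therefore has a $\delta>0$ with $\omega(z_k)\ge\delta$ for all large $k$. Since $\sum\delta/k=\infty$, Proposition 2 gives $\phi_n\to\infty$ and $\Delta\phi_n\to0$ a.s. on $R$. □

This proof does not use Theorem 1. The hypotheses of that theorem do hold here, however. It adds that, a.s. on $R$, the $k$-th revolution is completed in round $\exp\big((T+o(1))k\big)$.

## 7 Appendix

The only limit theorem of probability that we use is the $L^2$ martingale convergence theorem (Williams, 1991, Chapter 12): if $(d_n)$ are martingale differences with $\sum E d_n^2<\infty$, then $\sum d_n$ converges a.s. and in $L^2$.

**Proof of Lemma 1:** Fix $(u,v)\in U$, and let all payoffs lie in $[m,M]$ with $m>0$. Consider the path on which A plays I exactly when $x_n\le u$, and B plays I exactly when $y_n\le v$.

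By (1), action I multiplies $1-x_n$, and action II multiplies $x_n$, by a factor of at most $n/(n+m)$. Since $\prod n/(n+m)=0$, using one action forever would drive $x_n$ past $u$. So $x_n$ crosses $u$ infinitely often.

Step $n$ is directed towards $u$ (or starts at $u$) and has length at most $M/n$. After a crossing at step $k$ we therefore have $|x_n-u|\le M/k$ for all $n>k$. Thus $x_n\to u$, and likewise $y_n\to v$. Every finite initial segment of this path has positive probability, because the path stays in $\operatorname{int}Q$. □

**Proof of Lemma 2:** Let $|g|\le G$. By (2), the $n$-th term of the series is $d_n+r_n$, where

$$d_n=\big\langle g(z_n),\Delta_n-E(\Delta_n\mid\mathbf F_n)\big\rangle,\qquad |d_n|\le\frac{2GK}n,\qquad |r_n|\le\frac{GK}{n^2}.$$

The $d_n$ are martingale differences, so the series converges a.s. Their orthogonality and the Cauchy–Schwarz inequality give

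$$E(|S_N|\mid\mathbf F_N)\le 2GK\Big(\sum_{n\ge N}n^{-2}\Big)^{1/2}+GK\sum_{n\ge N}n^{-2}\le\frac C{\sqrt N}.\qquad\square$$

**Proof of Proposition 1:** By Taylor's formula, (a) and (b),

$$H(z_{n+1})-H(z_n)=\Big\langle\nabla H(z_n),\,\Delta_n-\frac{f(z_n)}n\Big\rangle+O(n^{-2}),$$

with a deterministic constant in the error term. Lemma 2 with $g=\nabla H$ shows that $\bar H$ exists a.s. and that, for a constant $C'$,

$$E\big(|\bar H-H(z_N)|\;\big|\;\mathbf F_N\big)\le C'/\sqrt N.$$

Write the given interval as $(c-2\epsilon,c+2\epsilon)$. The set $U=\{z\in\operatorname{int}Q:|H(z)-c|<\epsilon\}$ is open, and it is nonempty by the intermediate value theorem. By (4), choose $N$ with $C'/\sqrt N<\epsilon$ and $P(z_N\in U)>0$. Given $z_N\in U$, the variable $|\bar H-H(z_N)|$ has mean less than $\epsilon$, so it is less than $\epsilon$ with positive probability. In that case $|\bar H-c|<2\epsilon$. □

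**Proof of Proposition 2:** For $j=1,2,\dots$ define

$$g_j(z)=\frac{(z-\theta)^\perp}{|z-\theta|^2}\ \text{ if }|z-\theta|\ge\frac1j,\qquad g_j(z)=0\ \text{ otherwise}.$$

Almost surely, the series of Lemma 2 converges for all $g_j$ simultaneously. Fix such a path in $R$, and choose $j$ with $|w_n|\ge1/j$ for all large $n$. Since $w_{n+1}=w_n+\Delta_n$ and $|\Delta_n|\le K/n$, the angle is defined for all large $n$, and

$$\Delta\phi_n=\arctan\frac{\langle w_n^\perp,\Delta_n\rangle}{|w_n|^2+\langle w_n,\Delta_n\rangle}=\langle g_j(z_n),\Delta_n\rangle+O(n^{-2}).$$

Hence $\Delta\phi_n\to0$, and

$$\Delta\phi_n-\frac{\omega(z_n)}n=\Big\langle g_j(z_n),\,\Delta_n-\frac{f(z_n)}n\Big\rangle+O(n^{-2})$$

is the general term of a convergent series. □

The proof of Theorem 2 is now complete. What follows is needed only for general urn schemes and for the speed of rotation.

**Proof of Theorem 1:** We show that gradients contribute only a bounded amount to sums like the one in (5), and that subtracting a gradient term makes $\omega$ constant on $\gamma$.

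*Step 1.* Let $h$ be a polynomial. By Taylor's formula and Lemma 2 with $g=\nabla h$, the series with terms $h(z_{k+1})-h(z_k)-\langle\nabla h,f\rangle(z_k)/k$ converges a.s. Since $h$ is bounded on $Q$,

$$\sum_{k\le n}\frac{\langle\nabla h,f\rangle(z_k)}k=O(1)\quad\text{a.s.}\tag{8}$$

There are countably many monomials, so by linearity a single null set serves for all polynomials. Fix a path in $R$ on which (8) holds for all polynomials and the conclusion of Proposition 2 holds.

*Step 2.* The set $\gamma$ is a nonempty compact level set in $\operatorname{int}Q$ on which $\nabla H\neq0$. It is therefore a finite disjoint union of simple closed $C^2$ curves. Inside each curve $H$ has a local extremum, which must be $\theta$. Two such curves would thus be nested, and $H$ would have a further critical point between them. So $\gamma$ is a single curve, with winding number $\pm1$ around $\theta$.

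The field $f$ is tangent to $\gamma$ by (b), and has no zero there. Orient $\gamma$ by $f$ and reparametrize arc length $s$ by $dt=ds/|f|$. This gives a solution $\zeta(t)$ of $\dot z=f(z)$ with orbit $\gamma$ and period $T=\oint_\gamma ds/|f|$.

*Step 3.* Let $\psi(t)$ be a continuous polar angle of $\zeta(t)-\theta$. Then $\psi'(t)=\omega(\zeta(t))$ and $\psi(t+T)=\psi(t)+\rho T$, where $\rho=\pm2\pi/T$. Hence

$$h_0(\zeta(t))=\psi(t)-\rho t$$

defines a $C^1$ function on $\gamma$. Extend it to a $C^1$ function on the plane, using local coordinates and a partition of unity. Differentiating in $t$ gives $\omega-\langle\nabla h_0,f\rangle=\rho$ on $\gamma$.

Let $\epsilon>0$. Polynomials are dense in $C^1(Q)$, by the $C^1$ form of the Weierstrass theorem. So there is a polynomial $h$ with

$$|\omega-\langle\nabla h,f\rangle-\rho|<\epsilon$$

on $\gamma$, and by continuity on a neighbourhood of $\gamma$. This neighbourhood contains $z_k$ for all large $k$. Evaluate the inequality at $z_k$, divide by $k$ and sum. By (5) and (8),

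$$|\phi_n-\rho\log n|\le\epsilon\log n+O(1).$$

Since $\epsilon$ was arbitrary, $\phi_n/\log n\to\rho$. □
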